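# Discount Locally, Average Globally: Optimal Persistent Error in Decentralised Learning under Client Outages

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralised federated learning, a round spent offline leaves an error that later averaging hands on to other clients. Wang, Xiao and Anagnostopoulos (2026a) bound each receiver's error by the lag of its freshest candidate plus a constant. Under stationary outages, that lag is at least $(\mu-o(1))t$ in expectation after $t$ rounds, where $\mu\in[0,1]$ is a first-passage constant of the network. We lower the leading coefficient from $\mu$ to $\mu^2$ on large homogeneous networks, and we show that no choice of weights does better. Our rule, island gossip, selects fresh models inside disjoint regions and occasionally averages across them. It sends one integer with each model, and its error bound holds on every connected graph. On large grids, and on vertex-transitive graphs of more than polylogarithmic diameter, it asymptotically matches an oracle that knows all future outages and optimises every weight for a single receiver. On any graph, it matches that oracle once a few small balls are deleted from the oracle's network. The earlier lag-based rules can be worse by an arbitrarily large factor.

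## 1 Introduction

Decentralised federated learning trains models on devices that average with their neighbours. Such devices are often offline, and no server keeps an up-to-date model for them. A returning client can only recover what its neighbours happen to hold.

Wang, Xiao and Anagnostopoulos (2026a), henceforth WXA, treat this recovery as estimation of the state $c_t$ of a network without outages. Their rule, Self-inclusive Freshness-weighted Gossip (SFG), discounts every candidate model by a factor $\gamma$ per unit of staleness. Their main guarantee, for a receiver with $m$ live neighbours, is
$$
\mathbb E\|x_i^{t+\frac12}-c_t\|^2\le\sigma^2\sum_jw_{ij}^2+\delta^2\Big(\ell_{\min}+\frac{m}{e\ln(1/\gamma)}\Big).\tag{1}
$$
Here $\ell_{\min}$ is the smallest lag among the candidates, $\sigma^2$ is the dispersion of a model, and $\delta^2$ is the drift per round. Their Theorem 3 proves (1) with ages in a static model, whose exact optimal weights they also find. Their Proposition 5(iv) proves it with lags in the dynamic model, for the rule SFG-L. The dynamic optimum is left undetermined, and this is the form we improve.

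**The freshest candidate is a weak benchmark.** Setting $\gamma=0$ removes the last term of (1). The term that matters is $\ell_{\min}$. Suppose that the best chain of hand-overs through the network misses a fraction $\mu$ of all rounds. Then $\ell_{\min}$ grows at least like $\mu t$, whatever the rule. Squared error can be much smaller. If many such chains miss *different* rounds, their average misses a fraction $\mu$ of *each* round, and its error is only $\delta^2\mu^2t$. The difficulty is to keep many good chains alive when each client holds one model and selection favours a single winner.

**Our method.** Island gossip runs the steepest form of SFG-L inside each of $k$ disjoint connected sets of clients. At long intervals, it averages one model per island and passes the result to everyone.

**Contributions and evidence.**

- **A quadratically smaller leading term** (Theorem 5). Let $\bar\mu$ be the mean lag rate of the islands. On every connected graph, the persistent error of every client grows at a rate of at most $\delta^2\big(\bar\mu^2+\bar\mu(1-\bar\mu)/k\big)$, up to a remainder that can be made arbitrarily small.
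- **Optimality with leading constant one** (Theorem 6). No weight schedule has a rate below $\delta^2\mu^2$. Island gossip approaches it on large grids, rings, tori and other transitive graphs of large diameter.
- **A locality theorem** (Theorem 3). Under bursty outages, every graph contains a ball of polylogarithmic radius whose lag rate is nearly that of the whole graph.
- **Two obstructions** (Theorems 2 and 4). Every rule that stays within a constant of the freshest lag can lose an unbounded factor. On arbitrary traces, no deterministic online rule achieves the quadratic improvement.
- **A guarantee on every trace** (Proposition 7). With longer messages, one rule attains the new rate and keeps a bound of the form (1) on every trace.

All proofs are in Appendix A.

## 2 Related work

**Staleness-aware aggregation.** Gossip learning weights models by update counts (Hegedűs et al., 2019), and limited merging drops those whose counts are too low (Danner et al., 2023). The error model, the effective lag and the rules SFG-L and SFG-Cut are due to WXA. Their horizon analysis optimises one aggregation with all others fixed, whereas our benchmark optimises all of them jointly. Their follow-up (Wang et al., 2026b) evaluates SFG-L empirically on language models. We know of no stronger guarantee than theirs in this model. Recent convergence results under intermittent participation (Xiang et al., 2026; Zehtabi et al., 2026) concern optimisation error, a different quantity.

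**Freshness and first-passage percolation.** Maranzatto and Michelen (2024) express the version age of gossip as a first-passage time. We use a related path representation, together with the subadditivity argument of Hammersley and Welsh (1965). Our locality proof adapts the sequential coupling of Marton (1986, 1996). The added step is to insert extra rounds that repair each failure of the coupling.

**Competitive estimation.** Feinerman and Korman (2015) show that weighted averaging competes with a clairvoyant estimator when the agents that meet have disjoint histories. Here histories overlap heavily.

**Islands.** Averaging separately evolving populations is an established way to reduce variance. It appears in island particle models (Vergé et al., 2013) and in parallel stochastic gradient descent (Zinkevich et al., 2010). Our merge step carries masses as in push-sum (Kempe et al., 2003).

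**Positioning.** Our contribution is to identify the optimal growth rate of the error and to prove that islands attain it.

| Result | Coefficient of $\delta^2t$ |
|---|---|
| Guarantee (1), for any $\gamma$ | at least $\mu$ |
| Island gossip, any connected graph | at most $\bar\mu^2+\bar\mu(1-\bar\mu)/k+o(1)$ |
| Island gossip, large grids and tori | $\mu^2+o(1)$ |
| Any schedule, even a clairvoyant one | at least $\mu^2$ |

## 3 Problem setting

**Clients and outages.** There are $N\ge2$ clients on a connected graph $\mathcal G=(V,\mathcal E)$. The *trace* records whether client $i$ is available in round $r$, by $a_i^r\in\{0,1\}$. An edge is *live* when both its endpoints are available.

**Aggregation.** An available client forms $x_i^{t+1/2}=\sum_jw_{ij}^tx_j^t$ and then trains. The sum runs over its candidate set $S_i^t$, which consists of itself and its available neighbours. Weights are non-negative and sum to one. They may depend on the trace and on independent randomness, but not on the models. A rule is *online* if it uses no future availability.

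**Assumption 1 (Dynamic staleness, WXA).** Given the trace and the weights,
$$
x_i^t=c_t-\sum_{r<t}A_{ir}^t\xi_r+\varepsilon_i^t,\qquad \xi_r=c_{r+1}-c_r.
$$
The increments and the clients' dispersions are mutually orthogonal in $L^2$, with $\mathbb E\|\xi_r\|^2=\delta^2$ and $\mathbb E\|\varepsilon_i^t\|^2=\sigma^2$. The row $A_i^t\in[0,1]^t$ starts empty and gains one entry per round:
$$
A_i^{t+1}=\Big(\sum_jw_{ij}^tA_j^t,\ 0\Big)\ \text{ if }a_i^t=1,\qquad A_i^{t+1}=(A_i^t,\ 1)\ \text{ if }a_i^t=0.\tag{2}
$$

The *lag* is $\ell_i^t=\sum_rA_{ir}^t$. SFG-L uses $w_{ij}\propto\gamma^{\ell_j-\ell_{\min}}$, with $0^0=1$. SFG-Cut keeps the candidates within a fixed margin of $\ell_{\min}$.

**Metrics.** Given the trace and the weights, the errors of a model and of an aggregate are
$$
\mathbb E\|x_i^t-c_t\|^2=\sigma^2+\delta^2\|A_i^t\|^2,\qquad
\mathbb E\|x_i^{t+\frac12}-c_t\|^2=\sigma^2\sum_jw_{ij}^2+\delta^2\|A_i^{t+1}\|^2 .
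$$
The first terms never exceed $\sigma^2$, so we study the *persistent error* $\|A_i^t\|^2$. From here on, expectations are over the trace and the rule's randomness. The *growth rate* of a rule is $\limsup_t t^{-1}\max_i\mathbb E\|A_i^t\|^2$.

**The oracle.** Let $\mathrm{OPT}_i^t$ be the minimum of $\|A_i^t\|^2$ over all weights of all clients in all rounds. The minimum is taken with the whole trace known, and separately for each pair $(i,t)$.

**Assumption 2 (Stationary outages).** The clients' availability processes are stationary and mutually independent.

**Assumption 3 (Bursty outages).** Assumption 2 holds, and each client follows a two-state Markov chain that moves to "available" with probability at least $p>0$ from either state.

Both assumptions allow different clients to have different laws. Assumption 3 covers i.i.d., Gilbert–Elliott and heterogeneous-rate outages, the three synthetic types in WXA's main experiments.

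## 4 What optimal aggregation needs

### 4.1 Lineages and the lag rate

A *lineage* on the rounds $I=[s,t)$ is a sequence of clients $\pi_s,\dots,\pi_t$. In each round $r$, either $\pi_{r+1}=\pi_r$ or the edge $\pi_r\pi_{r+1}$ is live. The lineage *misses* round $r$ if $\pi_{r+1}$ is offline in that round. Its *miss vector* is the indicator of the rounds it misses.

Let $\lambda_i^t$ be the fewest misses of a lineage on $[0,t)$ that ends at $i$. Let $\Lambda_U(I)$ be the fewest misses of a lineage on $I$ that stays in $U\subseteq V$, with both endpoints free. This quantity is superadditive over adjacent intervals. Under Assumption 2, Fekete's lemma therefore defines the *lag rate*
$$
\mu(U)=\lim_{t\to\infty}\frac{\mathbb E\Lambda_U([0,t))}{t}=\sup_{t\ge1}\frac{\mathbb E\Lambda_U([0,t))}{t}.\tag{3}
$$
Enlarging $U$ cannot increase its lag rate. We write $\mu=\mu(V)$.

We also need a travel time. Fix $D$ at least the diameter of $\mathcal G$. An interval is *open* if every path with at most $D$ edges can be followed from end to end by a lineage on that interval. For an integer $h\ge1$, let $\eta=\eta(h)$ be the probability that a given interval of $h$ rounds is not open.

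If the clients' processes are mixing (in the ergodic-theoretic sense) and have positive availability, every edge is live infinitely often, so $\eta(h)\to0$. This includes Assumption 3.

**Proposition 1 (The range of achievable errors).**

1. For all weights, $A_i^t$ is a convex combination of the miss vectors of lineages ending at $i$. Hence $\ell_i^t\ge\lambda_i^t\ge\Lambda_V([0,t))$.
2. We have $\lambda_i^{t+1}=\min_{j\in S_i^t}\lambda_j^t$ if $i$ is available, and $\lambda_i^{t+1}=\lambda_i^t+1$ otherwise. Under SFG-L with $\gamma=0$, every lineage with a positive coefficient has exactly $\lambda_i^t$ misses.
3. On every trace, $(\lambda_i^t)^2/t\le\mathrm{OPT}_i^t\le\lambda_i^t$.
4. Under Assumption 2, $\liminf_t\mathbb E\,\mathrm{OPT}_i^t/t\ge\mu^2$. For finite $t$, $\mathbb E\,\mathrm{OPT}_i^t\ge\mu^2t-2h-2\eta t$.

By part 1, (1) can never certify a growth rate below $\mu$. Part 4 leaves room down to $\mu^2$.

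### 4.2 Principle 1: discount locally

Call a rule *$C$-steep* if every aggregation satisfies $\sum_jw_{ij}\ell_j\le\ell_{\min}+C$. WXA derive their guarantees for SFG-L and SFG-Cut from this property. It also limits those rules.

**Theorem 2 (Steep rules lose an unbounded factor).** For every $u\in(0,1/4]$ and $C\ge0$, there is a star with $\lceil1/u\rceil$ leaves, satisfying Assumption 3, on which every $C$-steep rule has growth rate at least $u/2$. On the same star, the rule of Section 5 achieves growth rate at most $7u^2$.

In the example, one client is more reliable than the others. A steep rule makes it ignore them, although their errors are independent of its own. Selection should therefore be confined to a region. The next theorem shows that a small region suffices.

**Theorem 3 (Locality of the lag rate).** Let Assumption 3 hold. For an integer $n\ge1$, put
$$
H=\ln\big(2(n+1)N^2\big),\qquad \epsilon_n=27\,p^{-4}H^{5/2}n^{-1/2}.
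$$
For every non-empty $W\subseteq V$, some ball $U$ of radius $n$ in the induced graph $\mathcal G[W]$ satisfies $\mu(U)\le\mu(W)+\epsilon_n$.

No bound on degrees or on volume growth is needed.

> **Principle 1 (Discount locally).** Select the freshest model within a region, and keep regions from competing with each other.

### 4.3 Principle 2: average over independent outages

By Proposition 1, SFG-L with $\gamma=0$ satisfies $\|A_i^t\|^2\le\lambda_i^t\le\sqrt{t\,\mathrm{OPT}_i^t}$ on every trace. Without an assumption on the trace, deterministic rules can improve this only by a constant factor.

**Theorem 4 (Arbitrary traces).** For integers $n,M\ge2$, there is a graph with $O(n^2)$ clients with the following property. For every deterministic online rule, there are a trace and a receiver $i$ such that, at $t=nM+2$,
$$
\lambda_i^t=M,\qquad \mathrm{OPT}_i^t\le\frac{2M^2}{t},\qquad \|A_i^t\|^2\ge\frac M4\ge\frac16\sqrt{t\,\mathrm{OPT}_i^t}.
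$$

With $M=n$, the oracle's error is at most 2, while the rule's error is of order $\sqrt t$. The adversary presents the receiver with candidates that all missed the same rounds. Independence between regions prevents this.

> **Principle 2 (Average globally).** Give equal weight to the models selected in regions whose outages are independent.

## 5 Island gossip

Fix disjoint *islands* $U_1,\dots,U_k\subseteq V$. Each induces a connected subgraph and has one designated member, its *head*. The islands need not cover $V$. Let $D$ be the largest diameter among $\mathcal G$ and these subgraphs. Fix a rooted breadth-first spanning tree of $\mathcal G$. For integers $h,q\ge1$, put
$$
P=6hq^2,\qquad J=2hq,\qquad R=P-J-2h\ \ge J .
$$

**Definition 1 (Island gossip).** Time is divided into epochs of $P$ rounds. Within an epoch, number the rounds from 0.

1. **Select** (rounds $[0,R+J)$). Each island draws a fresh, independent offset $\theta$, uniform on $\{0,\dots,J-1\}$, from a seed its members share. At the start of round $\theta$, the members set their lag counters to zero. During $[\theta,\theta+R)$, they run SFG-L with $\gamma=0$ on these counters, using only candidates from their own island. In the other rounds of this phase, they keep their own models. Clients outside the islands may use any weights.
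2. **Gather** (the next $h$ rounds). Each head starts with one token, and all other clients start with none. A client whose edge to its parent is live passes up all the tokens it held at the start of the round. A receiver weights each child by the number of tokens received from it, and itself by the number it kept, and normalises. If all these numbers are zero, it keeps its own model.
3. **Broadcast** (the last $h$ rounds). A client whose edge to its parent is live copies the parent's model. Every other client keeps its own.

The rule changes only the weights. Available clients train in every round, and each client stores one model. A message carries one model and one integer, which is a counter or a token count.

**Theorem 5 (Island gossip bounds the error of every receiver).** Let Assumptions 1 and 2 hold. Put
$$
\bar\mu=\frac1k\sum_{\alpha=1}^k\mu(U_\alpha),\qquad g_k(x)=x^2+\frac{x(1-x)}k,\qquad \rho=g_k(\bar\mu)+\frac3q+6\eta .
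$$
Then every client $i$ satisfies, at every round $t$,
$$
\mathbb E\|A_i^t\|^2\le\rho\,t+6hq^2 .\tag{4}
$$
If the clients' processes are mixing, then also $\limsup_t\max_i\|A_i^t\|^2/t\le\rho$ almost surely.

Under Assumption 3, fix a horizon $T$ and take $h=D\lceil p^{-2}\ln(N^3T)\rceil$ and $q=\lceil(T/h)^{1/3}\rceil$. Then, for all $t\le T$,
$$
\mathbb E\|A_i^t\|^2\le\Big(\bar\mu^2+\frac{\bar\mu(1-\bar\mu)}k\Big)t+33\,h^{1/3}T^{2/3}.\tag{5}
$$

A single island $U_1=V$ gives the coefficient $\mu$, the best that (1) can offer. Many islands give nearly $\bar\mu^2$. The random offsets ensure that the islands do not concentrate their misses in the same rounds of an epoch. It remains to choose many islands while keeping $\bar\mu$ close to $\mu$.

**Theorem 6 (Island gossip matches the oracle).**

1. *Every graph.* Let Assumption 3 hold, and suppose that $k-1$ balls of radius $n$ cannot cover $V$. There are $k$ islands and a set $F$, covered by $k-1$ such balls, with
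$$
g_k(\bar\mu)\le\mu(V\setminus F)^2+2\epsilon_n+\frac1{4k}.
$$
On the network with $F$ deleted, the oracle has growth rate at least $\mu(V\setminus F)^2$.

2. *Transitive graphs.* Let $\mathcal G$ be vertex-transitive with diameter $D_0$, and let Assumption 3 hold with identical laws. For every $T$, the islands and parameters can be chosen so that, for all $i$ and all $t\le T$,
$$
\mathbb E\|A_i^t\|^2\le\mathbb E\,\mathrm{OPT}_i^t+C_0\Big(\frac{\ln^5N}{p^8D_0}\Big)^{1/3}t+C_0\Big(\frac{D_0\ln(NT)}{p^2}\Big)^{1/3}T^{2/3}.
$$
Here $C_0$ is an absolute constant, and the choice depends only on $\mathcal G$, $p$ and $T$. The same bound holds with $\mu^2t$ in place of $\mathbb E\,\mathrm{OPT}_i^t$.

3. *Grids with general outages.* Let $\mathcal G$ be the grid $\{1,\dots,M\}^d$, with $d$ fixed. Let each client independently draw its law from one fixed distribution over stationary mixing laws with positive availability. Condition on these laws. There are islands, depending only on the grid, for which $g_k(\bar\mu)-\mu^2\to0$ in mean as $M\to\infty$.

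In part 1, with $p$ fixed, a fixed accuracy needs only a fixed number of balls of radius $O(\ln^5N)$. In part 2, the gap in growth rate vanishes whenever $D_0/\ln^5N\to\infty$. Part 3 allows heavy-tailed outages and clients of very different reliability.

**How large is the gain?** Take a triangular torus, which has degree 6, with i.i.d. outages of rate $u$. At $u=0.8$, we have $0.31\le\mu\le0.8$ at every size. The ratio of our growth rate to the oracle's therefore tends to 1 as the torus grows. As $u$ ranges over $[0,0.8]$, $\mu$ takes every value in $[0,0.31]$. The factor $1/\mu$ gained over (1) is thus unbounded even on homogeneous networks.

**A guard for arbitrary traces.** Let messages also carry $\lambda_j^t$ and the row $A_j^t$, both of which are computable locally. Fix $L\ge0$. The *guarded* rule uses the weights of Definition 1 unless they would give $\|A_i^{t+1}\|^2>\lambda_i^{t+1}+L$. In that case, it copies a candidate with the smallest $\lambda_j^t$.

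**Proposition 7 (Both guarantees at once).** On every trace, the guarded rule satisfies $\|A_i^t\|^2\le\lambda_i^t+L$ for all $i$ and $t$. Under Assumption 3, for every $\epsilon>0$, there is a finite $L$ for which its growth rate is at most $\min(\rho,\mu)+\epsilon$.

An available receiver has $\lambda_i^{t+1}\le\ell_{\min}$. The guarded rule therefore obeys (1) with $L$ as the additive constant.

## 6 Discussion and limitations

**When islands help less.** The gain needs independent outages across islands, although the proof of (4) allows any dependence within an island. It also needs training to last much longer than the time to cross the network. Our optimality gaps are additive, so they say little about ratios when $\mu$ is nearly zero.

**Limitations of the theory.** Like (1), our results concern estimation error under Assumption 1 and do not establish convergence of training. We do not determine the optimal rate on expanders, whose diameter is too small for Theorem 6. Nor do we determine it when a few clients are far more reliable than all others. Theorem 4 covers deterministic rules only, and the constant $L$ in Proposition 7 is not explicit.

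**Limitations of the method.** Island gossip needs a common round counter and a spanning tree. The islands of Theorem 6(1) depend on the outage laws. The guard adds $O(t)$ numbers to each message. We have run no experiments.

## 7 Conclusion

Staying close to the freshest candidate certifies, at best, an error that grows at the lag rate $\mu$. On large grids and tori with independent outages, the optimal rate is asymptotically $\mu^2$. An online rule with one integer per message reaches it for all receivers at once, so knowledge of future outages gives no first-order advantage there.

## References

- G. Danner, I. Hegedűs and M. Jelasity (2023). Improving gossip learning via limited model merging. *ICCCI*.
- O. Feinerman and A. Korman (2015). Clock synchronization and distributed estimation in highly dynamic networks: an information theoretic approach. arXiv:1504.08247.
- J. M. Hammersley and D. J. A. Welsh (1965). First-passage percolation, subadditive processes, stochastic networks, and generalized renewal theory. In *Bernoulli–Bayes–Laplace Anniversary Volume*. Springer.
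- I. Hegedűs, G. Danner and M. Jelasity (2019). Gossip learning as a decentralized alternative to federated learning. *DAIS*.
- D. Kempe, A. Dobra and J. Gehrke (2003). Gossip-based computation of aggregate information. *FOCS*.
- T. J. Maranzatto and M. Michelen (2024). Age of gossip from connective properties via first passage percolation. arXiv:2409.12710.
- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.
- K. Marton (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability* 24, 857–866.
- C. Vergé, C. Dubarry, P. Del Moral and E. Moulines (2013). On parallel implementation of sequential Monte Carlo methods: the island particle model. arXiv:1306.3911.
- Q. Wang, K. Xiao and C. Anagnostopoulos (2026a). Discount yourself: self-inclusive freshness-weighted gossip for decentralised learning under client outages. arXiv:2610.28545.
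- Q. Wang, K. Xiao and C. Anagnostopoulos (2026b). When does freshness weighting help decentralised language-model training? arXiv:2611.41249.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong and L. Su (2026). Resilience beyond stationary client unavailability: unlocking efficient and unbiased federated learning. arXiv:2609.04763.
- S. Zehtabi, D.-J. Han, S. Hosseinalipour and C. Brinton (2026). Sporadic gradient tracking over directed graphs: a theoretical perspective on decentralized federated learning. arXiv:2602.00791.
- M. Zinkevich, M. Weimer, A. Smola and L. Li (2010). Parallelized stochastic gradient descent. *NeurIPS*.

## Appendix A. Proofs

### Proof of Proposition 1

*(1)* Set $w_{ii}^r=1$ for offline clients and expand (2). The lineage $\pi$ receives the coefficient $\prod_{r<t}w^r_{\pi_{r+1}\pi_r}$. These coefficients are non-negative and sum to one.

*(2)* The recursion follows by considering the last step of a lineage. With $\gamma=0$, the lags obey the same recursion, so $\ell_i^t=\lambda_i^t$. By part 1, this number is an average of miss counts that are all at least $\lambda_i^t$. Every count with a positive coefficient therefore equals $\lambda_i^t$.

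*(3)* The entries of a row lie in $[0,1]$. With Cauchy–Schwarz, this gives $(\ell_i^t)^2/t\le\|A_i^t\|^2\le\ell_i^t$. Now use parts 1 and 2.

*(4)* Write $\Lambda_t=\Lambda_V([0,t))$. Part 3 and Jensen's inequality give $\mathbb E\,\mathrm{OPT}_i^t\ge(\mathbb E\Lambda_t)^2/t$, and (3) gives the first claim. The second follows from
$$
\mu t\le\mathbb E\Lambda_t+h+\eta t.\tag{6}
$$
This inequality is trivial for $t\le h$. Otherwise, build a long lineage in blocks of $t$ rounds. If the first $h$ rounds of a block are open, use them to reach the position that the block's optimal lineage has after those rounds, and then follow it. If they are not open, stay in place. The expected number of misses per block is at most the right side of (6). Let the number of blocks tend to infinity. ∎

### Proof of Theorem 2

Take $k=\lceil1/u\rceil$ leaves, with all availabilities independent across clients and rounds. Leaf 1 is offline with probability $u_1=u$, and every other leaf with probability $u_j=2u$. The hub is available with a small probability $\nu>0$, chosen below.

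*Island gossip.* Make each leaf an island. Then $\bar\mu\le2u$, so $g_k(\bar\mu)\le4u^2+2u/k\le6u^2$. For every $\nu>0$, Theorem 5 with large $h$ and $q$ gives growth rate at most $7u^2$.

*Steep rules.* Let $B$ be the number of rounds in $[0,t)$ in which the hub is available. The lag of leaf 1 rises by 1 when it is offline, rises by at most $C$ when it meets the hub, and is otherwise unchanged. Hence
$$
\mathbb E\ell_1^t\le(u+C\nu)t.\tag{7}
$$

The hub's offline rounds form at most $B+1$ maximal intervals $I$. No lineage moves during such an interval. In the decomposition of $A_1^t$, let $f_I$ be the total coefficient of the lineages that spend $I$ away from leaf 1. Let $O_j(I)$ count the offline rounds of leaf $j$ in $I$. Put
$$
\Phi=\sum_If_I|I|,\qquad Z_I=\sum_{j=1}^k\big|O_j(I)-u_j|I|\big| .
$$
Given the hub's trace, $Z_I$ has mean at most $k\sqrt{|I|}$. Cauchy–Schwarz and Jensen then give $\mathbb E\sum_IZ_I\le k\sqrt{(\nu t+1)t}$.

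During $I$, a lineage at leaf 1 has at least $u|I|-Z_I$ misses. Any other lineage, including one at the hub, has at least $2u|I|-Z_I$. Thus $\ell_1^t\ge u(t-B)+u\Phi-\sum_IZ_I$. Comparing with (7),
$$
\limsup_t\frac{\mathbb E\Phi}t\le\phi:=\frac{(C+1)\nu+k\sqrt\nu}{u}.
$$

If leaf 1 is offline in a round $r\in I$, then $A_{1r}^t\ge1-f_I$. Since $(1-f_I)^2\ge1-2f_I$, we obtain $\|A_1^t\|^2\ge\sum_IO_1(I)-2\Phi$. The growth rate is therefore at least $u(1-\nu)-2\phi$. This exceeds $u/2$ once $\nu$ is small enough in terms of $u$ and $C$. ∎

### Proof of Theorem 3

We find two clients joined by a cheap lineage with polynomially small probability. A coupling then lets a lineage travel back and forth between them at nearly that cost in a typical trace.

Put $b=\lceil2H/p^2\rceil\le3H/p^2$, so that $\epsilon_n\ge3b^2\sqrt{H/n}$. If $b>n$, then $\epsilon_n\ge1$ and there is nothing to prove. Assume $b\le n$.

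*Step 1: a cheap trip in both directions.* For $x,y\in W$, let $\mathcal B_{xy}$ be the event that some lineage in $W$ on $[0,n)$ goes from $x$ to $y$ with at most $\mu(W)n+1$ misses. By (3) and Markov's inequality, $\Lambda_W([0,n))\le\mu(W)n+1$ with probability at least $1/(n+1)$. Some pair $x,y$ therefore has
$$
\mathbb P(\mathcal B_{xy})\ge\frac1{(n+1)N^2}=2e^{-H}.
$$
Stationary two-state chains are reversible. A reversed lineage is a lineage of the reversed trace with the same number of misses, because misses occur only while staying in place. Hence $\mathbb P(\mathcal B_{yx})=\mathbb P(\mathcal B_{xy})$.

Let $U$ be the ball of radius $n$ around $x$ in $\mathcal G[W]$. Every lineage that witnesses either event stays in $U$.

*Step 2: independent noise.* Generate the trace by $a_i^r=\mathbf 1[\zeta_i^r\le p_i(a_i^{r-1})]$. Here the $\zeta_i^r$, $r\in\mathbb Z$, are independent and uniform on $[0,1]$, and $p_i(0),p_i(1)\ge p$ are the transition probabilities. Call the event $\zeta_i^r\le p$ a *reset*. It makes $i$ available regardless of the past.

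Let $\mathcal R$ be the event that every client has a reset in $(r-b,r]$ for every $r\in[0,n)$. Then $\mathbb P(\mathcal R^c)\le Nne^{-pb}\le e^{-H}$. So
$$
\mathcal A=\mathcal B_{xy}\cap\mathcal R\quad\text{satisfies}\quad\mathbb P(\mathcal A)\ge e^{-H}.
$$
On $\mathcal R$, each vector $a^r$ with $r\in[0,n)$ is determined by $\zeta^{r-b+1},\dots,\zeta^r$. Hence $\mathcal A$ depends only on $\zeta^{1-b},\dots,\zeta^{n-1}$. The same statements hold with $x$ and $y$ exchanged.

A *sweep* is a run of rounds with fresh noise. It ends as soon as every edge has had a round in which both its endpoints reset. Every edge is thus live at some point of a sweep. The expected length of a sweep is at most
$$
\sum_{s\ge0}\min\big(1,|\mathcal E|e^{-p^2s}\big)\le1+\frac{1+\ln|\mathcal E|}{p^2}\le b .
$$

*Step 3: the coupling.* We generate a *target* sequence $\hat\zeta^{1-b},\dots,\hat\zeta^{n-1}$ with law $\mathbb P(\cdot\mid\mathcal A)$, together with a stretch of *real* noise, which we call a *leg*. For $j=1-b,\dots,n-1$ in turn, perform the following step $j$.

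- Let $Q_j$ be the conditional law of $\hat\zeta^j$ given the earlier target vectors. Draw $\hat\zeta^j$ and the next real vector from a maximal coupling of $Q_j$ with the uniform law on $[0,1]^V$.
- If the two vectors differ, call $j$ a *mismatch* and append $b$ sweeps to the real noise.

Each real vector is uniform given everything drawn earlier, so the real noise is i.i.d.

Let $X$ be the number of mismatches, and let $d_j$ be the relative entropy of $Q_j$ with respect to the uniform law. The chain rule gives $\sum_j\mathbb Ed_j=\ln(1/\mathbb P(\mathcal A))\le H$. By Pinsker's inequality and Cauchy–Schwarz,
$$
\mathbb EX\le\sum_j\mathbb E\sqrt{d_j/2}\le\sqrt{(n+b)H/2}\le\sqrt{nH}.
$$

Call a step $r\in[0,n)$ *clean* if there is no mismatch in $(r-b,r]$. The real rounds of those $b$ steps are then consecutive and carry the target noise, which contains a reset of every client. The real availabilities at a clean step $r$ therefore equal the target availabilities in round $r$.

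*Step 4: a real lineage.* Once the leg is generated, choose a lineage $\pi_0=x,\dots,\pi_n=y$ that witnesses $\mathcal B_{xy}$ in the target trace. Define a lineage on the real rounds, starting at $\pi_0$, as follows.

- At a clean step $r$, go from $\pi_r$ to $\pi_{r+1}$.
- During the sweeps after a mismatch $j$, advance along $\pi$ to index $\min(j+b,n)$, by at most one index per sweep.
- In all other rounds, stay in place.

We check that this is well defined. By induction, the index just before step $j$ is $\max\{0,j,\min(j^*+b,n)\}$. Here $j^*$ is the last earlier mismatch, and the third term is omitted if there is none. At a clean step $r$, we have $j^*\le r-b$, so the index is $r$. The move is then legal, and it misses the round exactly when $\pi$ does. At a mismatch $j$, the index lies between $j$ and $\min(j+b,n)$, so $b$ sweeps suffice. The lineage stays in $U$ and ends at $y$.

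Clean steps contribute at most $\mu(W)n+1$ misses. The other rounds consist of $b-1$ steps with $j<0$, at most $bX$ further steps that are not clean, and $bX$ sweeps. Each sweep has conditional mean length at most $b$. The expected number of misses in the leg is therefore at most
$$
\mu(W)n+b+(b+b^2)\sqrt{nH}\le\mu(W)n+3b^2\sqrt{nH}\le(\mu(W)+\epsilon_n)n .
$$

*Step 5: repetition.* Concatenate legs from $x$ to $y$ and from $y$ to $x$ alternately. Together with independent noise for the negative rounds, they generate a trace with the correct stationary law. Each leg lasts at least $n$ rounds, so the first $M$ legs cover $[0,Mn)$. Hence $\mathbb E\Lambda_U([0,Mn))\le(\mu(W)+\epsilon_n)Mn$. Divide by $Mn$ and let $M\to\infty$. ∎

### Proof of Theorem 4

The graph has $n$ *base* clients, one *pair* client for each two-element set of bases, and the receiver $i$. A pair client is adjacent to its two bases and to $i$. There are no other edges.

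Split the first $nM$ rounds into $n$ blocks of length $M$. During these rounds, base $v$ is offline exactly in block $v$, and all clients other than bases are offline throughout. At time $nM$, the row of base $v$ is the indicator of block $v$. Every other row consists of ones.

In round $nM$, all clients except $i$ are available. Suppose that pair client $\{v,v'\}$ gives its bases the weights $w_v$ and $w_{v'}$. Its new row equals $1-w_{v'}$ on block $v$ and $1-w_v$ on block $v'$. At least one of these values is $1/2$ or more, and we assign the pair to such a block. By averaging, some block $v$ is assigned $s\ge(n-1)/2$ pairs.

In round $nM+1$, only $i$ and those $s$ pair clients are available. The rule is online, so this choice does not affect its earlier weights. Every candidate of $i$ has entries at least $1/2$ on block $v$. Hence $\|A_i^t\|^2\ge M/4$.

A lineage from a base through a selected pair to $i$ has $M$ misses, and every other lineage ending at $i$ has more. So $\lambda_i^t=M$. The oracle can let each selected pair put weight $1/(s+1)$ on $v$ and the rest on its other base. It then lets $i$ average these pairs. The result is the uniform mixture of $s+1$ blocks, so
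$$
\mathrm{OPT}_i^t\le\frac M{s+1}\le\frac{2M}{n+1}\le\frac{2M^2}t .
$$
Finally, $\sqrt{t\,\mathrm{OPT}_i^t}\le\sqrt2\,M\le6\cdot M/4$. ∎

### Proof of Theorem 5

Fix an epoch, and index rounds and columns from its start.

*Step 1: selection is nearly optimal in every window.* Fix an island $U$. Let $\Psi(0),\dots,\Psi(R-1)$ be the entries of its head's row, at the end of selection, in the $R$ columns of the selection interval. The counters start at zero and no outside model is used. Hence $\Psi$ is a fixed function of the island's trace on that interval. By stationarity, its law does not depend on the offset, so in this step we take the interval to be $[0,R)$.

Apply Proposition 1 to the island. It shows that $\Psi$ is a mixture of the miss vectors of lineages that have the fewest misses among the lineages in $U$ on $[0,R)$ ending at the head. Let $\pi$ be one of them. Let $I=[s,s+J)\subseteq[0,R)$, and let $\pi^*$ attain $\Lambda_U(I)$.

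Suppose that the first $h$ and the last $h$ rounds of $I$ are open. These two intervals are disjoint, since $J\ge2h$. We can then reroute $\pi$ inside $U$. It travels from $\pi_s$ to $\pi^*_{s+h}$, follows $\pi^*$ until time $s+J-h$, and travels to $\pi_{s+J}$. The new lineage agrees with $\pi$ outside $I$. By minimality, $\pi$ has at most $\Lambda_U(I)+2h$ misses in $I$.

The supposition fails with probability at most $2\eta$, and in that case there are at most $J$ misses. By (3), $\mathbb E\Lambda_U(I)\le\mu(U)J$. Since $2h/J=1/q$,
$$
\frac1J\sum_{j\in I}\mathbb E\Psi(j)\le\mu(U)+\frac1q+2\eta .\tag{8}
$$

*Step 2: offsets and independence.* Fix a column $r\in[J,R)$. It belongs to every island's selection interval. When gathering starts, the head of island $\alpha$ has the entry $X_{\alpha r}=\Psi_\alpha(r-\theta_\alpha)$ in this column. The offset is uniform, so $y_\alpha=\mathbb EX_{\alpha r}$ is the left side of (8) for $I=[r-J+1,r+1)$.

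The variables $X_{1r},\dots,X_{kr}$ are independent and lie in $[0,1]$. Let $\bar X_r$ be their average, and let $\bar y$ be its mean. By concavity of $y(1-y)$,
$$
\mathbb E\bar X_r^2\le\bar y^2+\frac1{k^2}\sum_\alpha y_\alpha(1-y_\alpha)\le g_k(\bar y)\le g_k(\bar\mu)+\frac2q+4\eta .\tag{9}
$$
The last step uses (8) and the fact that $g_k$ is non-decreasing and 2-Lipschitz on $[0,1]$.

*Step 3: everyone receives the average.* Let $z_j$ be the token count of client $j$. By the choice of weights, each gathering round preserves $\sum_jz_jA_{jr}$, which starts at $k\bar X_r$.

A token crosses each tree edge at the first opportunity. It is therefore never behind a lineage that follows the same path. The tree has depth at most $D$. If the gathering interval is open, all $k$ tokens reach the root, and the root's entry in column $r$ equals $\bar X_r$.

During the broadcast, call a client *informed* if it and all its ancestors hold the root's entry. An informed client stays informed. Its child becomes informed in the first round in which their edge is live. If the broadcast interval is open, all clients end up informed.

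Let $\mathcal F$ be the event that one of these two intervals is not open, so $\mathbb P(\mathcal F)\le2\eta$. Outside $\mathcal F$, every client ends the epoch with the entry $\bar X_r$ in column $r$. Later convex combinations cannot change this common value.

*Step 4: summation.* An epoch has $2J+2h\le3J$ columns outside $[J,R)$. At any time after its end, and for any client, the epoch therefore contributes at most
$$
Y=3J+\sum_{r=J}^{R-1}\big(\bar X_r^2+\mathbf 1_{\mathcal F}\big)
$$
to the squared norm of the row. By (9) and $3J/P=1/q$, we have $\mathbb EY\le\rho P$. Writing $Y_s$ for this variable in epoch $s$,
$$
\max_i\|A_i^t\|^2\le\sum_{s<\lfloor t/P\rfloor}Y_s+P .
$$
Taking expectations proves (4).

Each $Y_s$ is the same function of its epoch's trace and offsets. If the clients' processes are mixing, the sequence $(Y_s)$ is stationary and ergodic. Birkhoff's theorem then gives the almost sure claim.

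*Step 5: bursty outages.* Given the past, an edge is live with probability at least $p^2$. Split $h$ rounds into $D$ equal windows. The interval is open if every edge is live at least once in every window. Hence
$$
\eta\le D|\mathcal E|e^{-p^2h/D}\le1/T .
$$
If $T<h$, then (5) follows from $\|A_i^t\|^2\le T$. Otherwise $q\le2(T/h)^{1/3}$. The terms $3t/q$, $6\eta t$ and $6hq^2$ are then at most 3, 6 and 24 times $h^{1/3}T^{2/3}$. ∎

### Proof of Theorem 6

We use the following inequality. For $x,y\in[0,1]$ and $\epsilon\ge0$,
$$
x\le y+\epsilon\quad\Longrightarrow\quad g_k(x)\le y^2+2\epsilon+\frac1{4k}.\tag{10}
$$

*(1)* For $\alpha=1,\dots,k$, apply Theorem 3 to $W_\alpha=V\setminus(U_1\cup\dots\cup U_{\alpha-1})$, and call the resulting ball $U_\alpha$. Each $U_\alpha$ is connected and lies in a ball of radius $n$ of $\mathcal G$. By hypothesis, every $W_\alpha$ is therefore non-empty.

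Put $F=U_1\cup\dots\cup U_{k-1}$. Since $W_\alpha\supseteq V\setminus F$, every island has $\mu(U_\alpha)\le\mu(V\setminus F)+\epsilon_n$. Now apply (10). The claim about the oracle is the first statement of Proposition 1(4), whose proof does not use connectivity.

*(2)* Put $\beta=(p^{-8}\ln^5N/D_0)^{1/3}$. If $\beta\ge1$, the claim follows from $\|A_i^t\|^2\le t$. Otherwise, take $n=\lceil\beta D_0\rceil\le D_0<N$. Then $H\le4\ln N$, so $\epsilon_n\le864\beta$.

By Theorem 3, some ball of radius $n$ has lag rate at most $\mu+\epsilon_n$. By transitivity, every such ball does. Place centres at spacing $2n+1$ along a shortest path of length $D_0$. Their balls form $k>D_0/(2n+1)$ disjoint islands, so $1/k\le2\beta+3/D_0=O(\beta)$. Also $D\le2D_0$.

Now (10) gives $g_k(\bar\mu)\le\mu^2+O(\beta)$, and (5) gives the bound with $\mu^2t$. By Proposition 1(4) with $\eta\le1/T$, we have $\mu^2t\le\mathbb E\,\mathrm{OPT}_i^t+2h+2$. For $T\ge h$, the extra terms are at most $4h^{1/3}T^{2/3}$. For $T<h$, the claim is trivial.

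*(3)* Let $m_M$ be the lag rate of the grid of side $M$, averaged over the random laws. A smaller grid is a subgraph of a larger one, so $m_M$ is non-increasing and converges.

Take $k=\lfloor\sqrt M\rfloor$ disjoint subgrids of side $\lfloor M/k\rfloor$ as islands. Then $\bar\mu\ge\mu$, so $g_k(\bar\mu)-\mu^2\ge0$. By (10), the mean of this difference is at most $2(m_{\lfloor M/k\rfloor}-m_M)+1/(4k)$, which tends to zero. ∎

### The triangular torus

Staying at one client shows that $\mu\le u$. For the lower bound at $u=0.8$, let $Z_t$ be the sum of $0.2^{\text{misses}}$ over all lineages on $[0,t)$. In each round, a lineage stays at an offline client, stays at an available client, or crosses one of six edges. Hence
$$
\mathbb EZ_t=N(0.8\cdot0.2+0.2+6\cdot0.2^2)^t=N\cdot0.6^t .
$$
Jensen's inequality gives $0.2^{\mathbb E\Lambda_t}\le\mathbb EZ_t$. So $\mu\ge\ln0.6/\ln0.2>0.31$.

For a fixed torus, $\mathbb E\Lambda_t/t$ is a polynomial in $u$. Moreover, $\eta(h)\to0$ uniformly in $u\in[0,0.8]$. By (3) and (6), these polynomials converge uniformly to $\mu$ on that interval. Thus $\mu$ is continuous in $u$. It vanishes at $u=0$, so it takes every value in $[0,0.31]$. ∎

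### Proof of Proposition 7

The bound $\|A_i^t\|^2\le\lambda_i^t+L$ follows by induction. An offline round adds 1 to both sides. An accepted aggregation satisfies it by definition. Otherwise, the receiver copies a candidate $j$ with $\lambda_j^t=\lambda_i^{t+1}$, and $\|A_j^t\|^2\le\lambda_j^t+L$.

Now let Assumption 3 hold. For any $h'\le t$, we can redirect an optimal lineage to $i$ during the last $h'$ rounds whenever they are open. This gives $\mathbb E\lambda_i^t\le\mu t+h'+\eta(h')t$. Since $\eta(h')\to0$, the guarded rule has growth rate at most $\mu$ for every $L$. This settles the case $\rho\ge\mu$.

Suppose that $\rho<\mu$. Superadditivity, Birkhoff's theorem and (3) give $\liminf_t\Lambda_V([0,t))/t\ge\mu$ almost surely. By Theorem 5, the unguarded rule has $\limsup_t\max_i\|A_i^t\|^2/t\le\rho$ almost surely. For the unguarded rule, therefore,
$$
\sup_{i,t}\big(\|A_i^t\|^2-\lambda_i^t\big)<\infty\quad\text{almost surely}.
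$$
Choose $L$ so that this supremum exceeds $L$ with probability at most $\epsilon$. Outside that event, the guard never intervenes and the two rules coincide. On that event, the persistent error is at most $t$. By (4), the growth rate is at most $\rho+\epsilon$. ∎
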